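# Connected Medians with Exact Budgets: Cost Ratio O(log² n / log b) in Randomized Time n^{O(b)}

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Budget Constrained Connected Median Problem* asks for a cheapest subtree of an undirected $n$-vertex graph whose total service distance stays within a budget. Konjevod, Krumke and Marathe approximate the cost within $(1+1/\epsilon)O(\log^3 n\log\log n)$ while exceeding the budget by a factor of at most $1+\epsilon$.

For every integer $2\le b\le n$ we give a randomized algorithm that never exceeds the budget and, with high probability, has cost ratio $O(\log^2 n/\log b)$. Its running time is $n^{O(b)}$ times a polynomial in the input length. For every fixed $\delta>0$ and large $n$, this yields ratio $\delta\log^2 n$ in polynomial time, and ratio $O(\log^2 n/\log\log n)$ with exponent $O(\log^\delta n)$. To our knowledge both bounds are new even for the Group Steiner Tree Problem. The second matches a conditional lower bound for quasi-polynomial time. The results extend to polynomially many simultaneous budgets.

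## 1. Introduction and Overview

A network operator who installs a backbone pays for its links, and every site off the backbone pays for access to it. If a limit on the total access cost has been promised, the operator wants the cheapest backbone that keeps the promise. There may also be several promises, say one for each region or class of customers.

In graph terms, the backbone is a subtree, its cost is measured by one edge weight $c$, and access is measured by a second weight $d$. Konjevod, Krumke and Marathe [19] studied this problem under the name BCCMED. Their main theorem gives a tree that violates the budget by a factor of at most $1+\epsilon$ and costs at most $(1+1/\epsilon)O(\log^3 n\log\log n)$ times the optimum. The problem contains the Group Steiner Tree Problem, for which ratio $O(\log^2 n)$ with polynomially many groups was reached in polynomial time only recently [1, 16].

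We remove the budget violation and obtain cost ratio $O(\log^2 n/\log b)$ in randomized time $n^{O(b)}$, for $2\le b\le n$. In particular, the constant in front of $\log^2 n$ can be made arbitrarily small in randomized polynomial time.

Section 2 gives the definitions, and Section 3 compares our results with earlier work. Section 4 records lower bounds. Section 5 develops the main new tool, a randomized search over words. Section 6 uses it to find cheap trees of large submodular reward, and Section 7 derives the approximation algorithm.

## 2. Problem Definition and Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices. Input numbers are nonnegative rationals, and $\log$ is the binary logarithm. Time bounds omit a factor polynomial in the input length. We count a draw from an explicit rational distribution as polynomial time; with fair coins it takes expected polynomial time.

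**Definition 1 (BCCMED).** We are given $G$, edge weights $c$ and $d$, and a budget $B$. Let $d(w,T)$ be the shortest-path $d$-distance from $w$ to the nearest vertex of $T$. The task is to minimize $c(T)$ over all subtrees $T$ with $\sum_{w\in V}d(w,T)\le B$.

An algorithm has *performance* $(\alpha,\beta)$ if its tree has total service distance at most $\alpha B$ and cost at most $\beta\cdot\mathrm{OPT}$, where OPT is the optimum for budget $B$. We solve the following more general problem.

**Definition 2 (Multi-budget BCCMED).** We are given $G$, edge costs $c$, a set $U$ of $k\ge2$ clients, and arbitrary service distances $d(w,v)$ for $w\in U$ and $v\in V$. Put $d(w,T)=\min_{v\in V(T)}d(w,v)$. We are also given budgets $B_1,\dots,B_q$ and nondecreasing functions $\psi_{iw}$, tabulated on the values $d(w,\cdot)$. The task is to minimize $c(T)$ over all subtrees $T$ with
$$\sum_{w\in U}\psi_{iw}(d(w,T))\le B_i\qquad(i=1,\dots,q).$$

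An instance is feasible exactly when a spanning tree is feasible, and we assume that this holds.

A *reward* is a monotone submodular function $f:2^V\to\mathbb Q_{\ge0}$ with $f(\emptyset)=0$ that can be evaluated in polynomial time. We write $f(T)$ for $f(V(T))$.

## 3. Summary of Results and Related Work

Our main result, Theorem 12, is a randomized algorithm for multi-budget BCCMED. For any integer $b\ge2$ it runs in time $n^{O(b)}$ and always meets every budget. With high probability its cost ratio is
$$O\big(\lceil\log_b\min\{n,k\}\rceil\cdot\log(k+q)\big).$$
For BCCMED and any fixed $0<\delta\le1$ we obtain:

1. performance $(1,\delta\log^2n)$ in randomized polynomial time, for all sufficiently large $n$;
2. performance $(1,O(\log^2n/\log\log n))$ in randomized time $n^{O(\log^\delta n)}$;
3. performance $(1,O(\log^2n))$ in deterministic polynomial time, by using a theorem of [1] in place of our search.

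Under the assumptions in Section 4, the exponent 2 is best possible, and the order of the ratio in item 2 cannot be improved in quasi-polynomial time. This remains true if the budget may be violated. The degree of the polynomial in item 1 depends on $\delta$. We do not obtain ratio $o(\log^2n)$ from a single polynomial time algorithm.

### 3.1. Relationship to Group Steiner Trees and the Traveling Purchaser

The *Group Steiner Tree Problem* (GST) asks for a cheapest tree meeting each of $g$ given vertex sets. It is the case of Definition 2 with one client per group, distance 0 on the group and 1 elsewhere, and a single budget equal to 0.

For a long time the best polynomial time ratio was $O(\log^2n\log g)$ [11, 12]. Chen and Zhu [10] saved almost one logarithm, and Hajiaghayi and Yun [16] obtained $O(\log n\log g)$. The strongest bounds known to us compare with ours as follows. Here $\epsilon,\delta>0$ are fixed and $n,g$ are large.

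| Source | Ratio for GST | Time |
|---|---|---|
| Belgi and Nutov [1] | $O(\log\min\{n,g\}\log g)$ | polynomial, deterministic |
| This paper | $\delta\log\min\{n,g\}\log g$ | polynomial, randomized |
| Ghuge and Nagarajan [13]; see also [7, 14] | $O(\log^2g/\log\log g)$ | $n^{O(\log^{1+\epsilon}g)}$, deterministic |
| This paper | $O(\log^2g/\log\log g)$ | $n^{O(\log^{\delta}g)}$, randomized |

The budgeted *Traveling Purchaser Problem* of Ravi and Salman [21], with symmetric metric travel costs, is also covered. Products are clients, prices are service distances, and unavailable products have price $B+1$. One further client forces the depot into the tree. Doubling the tree loses a factor 2 in cost and keeps the purchase budget.

### 3.2. Related Work

Chekuri and Pál [7] showed that a recursion of arity $b$ saves a factor $\log b$ in submodular orienteering. The exponent of their running time grows with both the arity and the depth of the recursion. Our search removes the dependence on the depth.

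The idea of exchanging search histories that end in the same letter, and paying for the replaced suffix, is due to Hajiaghayi and Yun [16]. The closest work is that of Belgi and Nutov [1], whose search rewrites $O(N\log N)$ positions in $N$ steps. Ours rewrites $O(N\lceil\log_bN\rceil)$ positions in expectation. It merges layers at random times and lets a history wait while its description is too long. The layers resemble the logarithmic method [2], and naming an object by its rank in a random list is familiar from message compression [18]. Section 6 follows the reduction of [1] and uses their residual reward.

Section 7 adapts the restart scheme of [1, Proposition 5], which combines knapsack-cover normalization [5] with the perceptron argument [20]. The quotas treated there are additive over the vertices of the tree, and service budgets are not. We therefore apply the scheme to balls around clients, in the spirit of work on multiple partial covering constraints [3, 8]. Bounds for Polymatroid Steiner Tree [1, 4] also apply to BCCMED with integer distances, but they depend on the magnitude of the distances. The algorithm of [19] instead filters a linear program and rounds it by the method of [6].

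## 4. Hardness Results

We transfer two known lower bounds for GST, in order to show how much room our bounds leave. Both hold on instances with $n_0$ vertices and $g$ groups where $\log n_0=\Theta(\log g)$.

**Theorem 3 (Halperin and Krauthgamer [17]).** *Unless NP has quasi-polynomial Las Vegas algorithms, GST has no polynomial time $\log^{2-\epsilon}g$-approximation for any fixed $\epsilon>0$.*

**Theorem 4 (Grandoni, Laekhanukit and Li [14]; see [9, Corollary 27]).** *Assume the Projection Games Conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{N^\epsilon})$. Then GST has no quasi-polynomial time $o(\log^2g/\log\log g)$-approximation.*

**Theorem 5.** *Let $\alpha(n)\ge1$ be an integer computable in time polynomial in $n$. Under the assumption of Theorem 3, no polynomial time algorithm for BCCMED has performance $(\alpha(n),\log^{2-\epsilon}n)$ for a fixed $\epsilon>0$. Under the assumptions of Theorem 4, no quasi-polynomial time algorithm has performance $(\alpha(n),o(\log^2n/\log\log n))$.*

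*Proof.* Take a GST instance on a connected graph $G_0$, treating a root as a singleton group. For each group and each member $v$, attach a new copy of $v$ to $v$ by a *pendant* edge of cost 0. Join the copies belonging to one group by a path of *expensive* edges, each of cost $1+c(E(G_0))$. The new graph has $n$ vertices with $g\le n\le n_0(g+1)$, so $\log n=\Theta(\log g)$.

Set $B=n^2$. Pendant edges get $d$-weight $\alpha(n)B+1$, and all other edges get $d$-weight 1. Partition the vertices into classes: $V(G_0)$, and the copies of each group. A tree meeting all classes has total service distance at most $B$. A tree missing a class has total service distance more than $\alpha(n)B$.

A group Steiner tree extends at no cost to a tree meeting all classes. Conversely, let $T$ meet all classes. If $T$ has no expensive edge, then its copies are leaves, and deleting them leaves a group Steiner tree. Otherwise any spanning tree of $G_0$ is cheaper than $T$. So performance $(\alpha,\beta)$ gives a $\beta$-approximation for GST, and Theorems 3 and 4 apply. $\square$

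These statements concern deterministic algorithms. For bounded-error algorithms, one replaces the zero-error classes in the assumptions by their bounded-error counterparts.

## 5. A Randomized Search with Few Revisions

Consider words over the alphabet $\{1,\dots,m\}$, $m\ge2$. Some words are *legal*, and legality can be tested. We assume that the empty word and some one-letter word are legal, and that repeating the last letter of a legal word preserves legality. Fix integers $N,b\ge2$ and put
$$h=\lceil\log_bN\rceil,\qquad J=b\,(3\lceil\log m\rceil+5h).$$

The search keeps a pool of words, each cut into $h$ layers, and a label for each layer. Only words with short labels may branch, which keeps the pool small. We will show that labels are short most of the time. The reason is that one letter carries only $\log m$ bits, so prescribing the last letter cannot strongly restrict all layers at once.

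### 5.1. Records and Substitutes

A *label* $\lambda$ is a finite sequence of positive integers. Its size $|\lambda|$ is the total number of their binary digits. A *record* is a tuple $R=(R_h,\dots,R_1)$ of *layers* $R_i=(x_i,\lambda_i)$, each consisting of a word and a label. The word of $R$ is the concatenation $x_h\cdots x_1$. Define
$$\|R\|=\sum_{j=1}^h|\lambda_j|,\qquad \Phi_i(R)=\sum_{j=1}^{i}b^j|\lambda_j|\quad(0\le i\le h).$$
We call $R$ *light* if $\|R\|\le8J$.

Let $\mathcal P$ be a finite set of records with nonempty words. The *context* of $R\in\mathcal P$ at level $i$ is $R_{>i}=(R_h,\dots,R_{i+1})$. For a context $z$ at level $i\ge1$, let
$$A(z)=\{R_i: R\in\mathcal P,\ R_{>i}=z\}.$$
A record $R'\in\mathcal P$ is an *$i$-substitute* for $R$ if

- $R'_{>i}=R_{>i}$,
- the words of $R'$ and $R$ end in the same letter, and
- $\Phi_{i-1}(R')\le\Phi_{i-1}(R)$.

Let $D_i(R)$ be the set of $i$-th layers of the $i$-substitutes for $R$. It contains $R_i$. Given a family $p$ of probability distributions $p_z$ on the sets $A(z)$, put
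$$\theta_i(R)=p_{R_{>i}}(D_i(R)),\qquad \Gamma_R(p)=\sum_{i=1}^h\log\frac1{\theta_i(R)}.$$

**Lemma 6.** *Given $\mathcal P$ and $b$, one can compute in polynomial time positive rational distributions $p_z$ such that $\Gamma_R(p)\le2\log m+4h$ for every $R\in\mathcal P$.*

*Proof.* We first prove a bound on average. Let $\pi$ be a distribution on $\mathcal P$ with full support. Let $p_z$ be the conditional law of $R_i$ given $R_{>i}=z$, so that $\pi(R)=\prod_ip_{R_{>i}}(R_i)$. Fix a letter $\sigma$, and let $\mathcal P_\sigma$ be the set of records whose word ends in $\sigma$. For a context $z$ at level $i$, define
$$Z_i(z)=\sum_{R\in\mathcal P_\sigma:\ R_{>i}=z}\ \prod_{j=1}^{i}\frac{p_{R_{>j}}(R_j)}{\sqrt{\theta_j(R)}}.$$
We claim that $Z_i(z)\le2^i$. A context at level 0 is a whole record, so $Z_0(z)\le1$.

For $i\ge1$, consider the records of $\mathcal P_\sigma$ with context $z$. List their distinct $i$-th layers $a_1,a_2,\dots$ in nondecreasing order of the least value of $\Phi_{i-1}$ among those of these records that have the layer. Put $Q_l=p_z(a_1)+\dots+p_z(a_l)$ and $Q_0=0$. If such a record $R$ has $R_i=a_l$, then $a_1,\dots,a_l\in D_i(R)$, and so $\theta_i(R)\ge Q_l$. By induction,
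$$Z_i(z)\le2^{i-1}\sum_l\frac{Q_l-Q_{l-1}}{\sqrt{Q_l}}\le2^{i-1}\int_0^1\frac{dt}{\sqrt t}=2^i.$$
This proves the claim. Taking $i=h$ and summing over $\sigma$ gives $\mathbb E_{R\sim\pi}\,2^{\Gamma_R(p)/2}\le m2^h$. By Jensen's inequality,
$$\mathbb E_{R\sim\pi}\,\Gamma_R(p)\le2\log m+2h.$$

Let $\mathcal Q$ be the polytope of families $p$ in which every probability is at least $1/(2|\mathcal P|)$. Averaging each $p_z$ with the uniform distribution on $A(z)$ gives a member of $\mathcal Q$ and raises each $\Gamma_R$ by at most $h$. Hence
$$\min_{p\in\mathcal Q}\mathbb E_{R\sim\pi}\,\Gamma_R(p)\le2\log m+3h.$$
By continuity this holds for all $\pi$. Each $\Gamma_R$ is continuous and convex on $\mathcal Q$, since $\theta_i(R)$ is linear in $p$. The minimax theorem therefore gives
$$\min_{p\in\mathcal Q}\max_{R\in\mathcal P}\Gamma_R(p)\le2\log m+3h.$$
On the explicit polytope $\mathcal Q$, the convex function $\max_R\Gamma_R$ has a polynomially bounded Lipschitz constant. The ellipsoid method [15] finds a rational point of $\mathcal Q$ whose value is within $1\le h$ of the minimum. $\square$

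### 5.2. The Search

**Algorithm SEARCH.** The pool initially holds one record, all of whose words and labels are empty. Perform $N$ rounds of the following steps.

1. *Extend.* To extend a record by a letter, append that letter to both $x_1$ and $\lambda_1$. Replace each light record by all its extensions with a legal word. Extend every other record only by repeating its last letter. Call the resulting pool $\mathcal P$.
2. *Choose a level.* Compute the distributions of Lemma 6 for $\mathcal P$. Choose level $i\in\{1,\dots,h-1\}$ with probability $b^{-i}$. With the remaining probability, end the round.
3. *Merge.* For each context $z$ at level $i$, order $A(z)$ by drawing without replacement, with probabilities proportional to $p_z$. For each $R\in\mathcal P$, find the first member of $D_i(R)$ in the order of $A(R_{>i})$, and let $j$ be its rank. Take an $i$-substitute $R'$ for $R$ that has this $i$-th layer. The *image* of $R$ is obtained from $R'$ by replacing layer $i+1$ with
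$$\big(x'_{i+1}x'_i,\ \ \lambda'_{i+1}\text{ followed by }j\big)$$
and emptying layer $i$. The new pool is the set of images.

An image has the same word as the substitute from which it was built. Thus after round $t$ all words are legal and have length $t$. The lengths of $x_1,\dots,x_h$ depend only on the sequence of outcomes of Step 2, so they are common to all records.

**Lemma 7.** *SEARCH uses $(mN)^{O(b)}$ time and legality tests.*

*Proof.* We show that the pool always has the following property.

$(*)$ For every $l$, two records whose labels agree in layers $h,\dots,l$ agree entirely in those layers.

An extension preserves $(*)$, because the last entry of $\lambda_1$ names the appended letter. Now consider a merge at level $i$. Take two images whose labels agree in layers $h,\dots,l$, built from substitutes $R',R''$ with ranks $j',j''$.

If $l>i+1$, these layers were copied from $R'$ and $R''$, and $(*)$ applies. If $l\le i+1$, then $j'=j''$, and $R',R''$ have equal labels above layer $i$. By $(*)$ they have the same context at level $i$. Equality of the ranks then gives $R'_i=R''_i$, so the images agree in layers $h,\dots,i$. If moreover $l<i$, we now know that $R'$ and $R''$ have equal labels in layers $h,\dots,l$, and $(*)$ gives agreement in the remaining layers.

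In particular, a record in the pool is determined by its labels. Write each integer in binary with its leading digit replaced by a marker, and end each label with a second marker. A light record becomes a string of length at most $8J+h$ over four symbols. So the pool never holds more than $5^{8J+h}$ light records.

Only light records branch, and a merge does not enlarge the pool. The pool therefore has at most $1+Nm5^{8J+h}=(mN)^{O(b)}$ records. A record contains at most $N$ letters and $2N$ label entries, each a letter or a rank. The time bound follows from Lemma 6. $\square$

### 5.3. Following One Record

A *guide* is a device for the analysis. It starts at the initial record $R^0$. In round $t$ it picks an extension $\hat R^t$ of $R^{t-1}$ produced in Step 1, and this choice may depend on all earlier rounds. It then moves to the image $R^t$ of $\hat R^t$, with $R^t=\hat R^t$ if there is no merge. Round $t$ is *lost* if $R^{t-1}$ is not light, in which case the guide must repeat its last letter.

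A merge at level $i$ preserves the last letter of the guide's word. We view it as deleting the suffix in layers $i,\dots,1$ and then appending equally many letters. Let $W$ be the total number of letters appended to the guide's word by extensions and merges.

**Lemma 8.** *For every guide, $\mathbb E\,W\le2hN$, and the expected number of lost rounds is at most $N/8$.*

*Proof.* Consider a position of the word that lies in layer $l<h$ before Step 2. It is rewritten in this round with probability $\sum_{i=l}^{h-1}b^{-i}\le2b^{-l}$, and it moves to layer $l+1$ with probability $b^{-l}$. Positions in layer $h$ are never rewritten. A position moves at most $h-1$ times, so its expected number of rewritings is at most $2(h-1)$. Adding the first writing of each of the $N$ positions proves the bound on $W$.

For the second bound we track $\Phi=\Phi_h$. An extension raises $\Phi$ by at most $b(1+\log m)$. Condition on everything before the random choices of round $t$. This fixes $\mathcal P$, the distributions $p_z$, and the record $\hat R^t$, whose labels we denote by $\hat\lambda^t_i$. By the definition of a substitute, a merge at level $i$ with rank $j$ gives
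$$\Phi(R^t)-\Phi(\hat R^t)\le b^{i+1}(1+\log j)-b^i|\hat\lambda^t_i|.$$
Until a member of $D_i(\hat R^t)$ appears, each draw yields one with probability at least $\theta_i(\hat R^t)$. Given the level $i$, we thus have $\mathbb E\,j\le1/\theta_i(\hat R^t)$, and hence $\mathbb E\log j\le\log(1/\theta_i(\hat R^t))$. Multiply by $b^{-i}$, sum over $i<h$, and apply Lemma 6:
$$\mathbb E\big[\Phi(R^t)-\Phi(\hat R^t)\big]\le b(2\log m+5h-1)-\sum_{i<h}|\hat\lambda^t_i|.$$
Now remove the conditioning, add the extensions, and sum over the rounds. Since $\Phi(R^0)=0$,
$$\mathbb E\,\Phi(R^N)+\mathbb E\sum_{t=1}^N\sum_{i<h}|\hat\lambda^t_i|\le NJ.\tag{1}$$
The guide's top label never shrinks, and $N\le b^h$. Therefore $\sum_t|\hat\lambda^t_h|\le\Phi(R^N)$, and (1) gives $\mathbb E\sum_t\|\hat R^t\|\le NJ$. In a lost round we have $\|\hat R^t\|\ge\|R^{t-1}\|>8J$. The second bound follows. $\square$

## 6. Cheap Trees of Large Reward

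Fix a root $r$, a number $L>0$ and an integer $2\le s\le n$. Call $Y\subseteq V$ *attainable* if $|Y|\le s$ and some tree of cost at most $L$ contains $Y\cup\{r\}$.

**Theorem 9.** *Let $f$ be a reward, let $b\ge2$ be an integer, and put $h=\lceil\log_bs\rceil$. A randomized algorithm running in time $n^{O(b)}$ returns a tree $T$ containing $r$ with $c(T)\le3L$. With probability at least $1/2$, it satisfies $f(T)\ge f(Y)/(40h)$ for all attainable $Y$.*

*Proof.* Fix an attainable $Y$ of maximum reward. Write $\operatorname{dist}$ for shortest-path distance under $c$. Let $f_0$ be the largest reward of a single vertex within distance $L$ of $r$, so that $f(Y)\le sf_0$. A shortest path to that vertex is our first candidate, and it suffices if $f(Y)\le f_0$.

Otherwise one of the numbers $F=2^af_0$, with $a$ an integer and $0\le a\le\log s$, satisfies $0<F\le f(Y)<2F$. We try them all and return the best candidate found. Consider the correct $F$, and put
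$$u=\frac F{10hs},\qquad \hat c(v,v')=\Big\lceil\frac{s\cdot\operatorname{dist}(v,v')}L\Big\rceil.$$
The function $\hat c$ satisfies the triangle inequality.

*The words.* The letters are the triples $(v,\ell,\kappa)\in V\times\{0,\dots,3s\}\times\{0,\dots,s\}$, numbered arbitrarily. For a word $x=(v_i,\ell_i,\kappa_i)_{i=1}^t$, put $(v_0,\ell_0,\kappa_0)=(r,0,0)$ and $V_i=\{v_1,\dots,v_i\}$, with $V_0=\emptyset$. The word is legal if for all $1\le i\le t$,
$$\ell_i=\ell_{i-1}+\hat c(v_{i-1},v_i),\qquad\kappa_i\le\kappa_{i-1}+1,\qquad f(V_i)\ge\kappa_iu.$$
The assumptions of Section 5 hold, and prefixes of legal words are legal. Run SEARCH with $N=s$. Since $m=O(n^3)$, this takes time $n^{O(b)}$.

For each word in the final pool, join $v_0,v_1,\dots,v_s$ by shortest paths, and take a spanning tree of the union as a candidate. Its cost is at most $\ell_sL/s\le3L$, and its reward is at least $\kappa_su$. It remains to show that with probability at least $1/2$ some final word has $\kappa_s\ge s/2$. Its reward is then at least $F/(20h)>f(Y)/(40h)$.

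*The residual reward.* Following [1], define for a legal word $x$ of length $t$
$$\rho_x(Z)=\min_{0\le i\le t}\big(f(Z\cup V_i)-\kappa_iu\big).$$
We have $\rho_x(\emptyset)=0$, and $\rho_x=f$ for the empty word. If appending the letter $\sigma$ is legal, the new term in the minimum is at least the previous last term minus $u$. Hence
$$\rho_x(Z)-u\le\rho_{x\sigma}(Z)\le\rho_x(Z).\tag{2}$$
Moreover, $\rho_x$ is subadditive. Let $i$ and $j$ attain the minima for $Z$ and $Z'$, say with $i\le j$. By submodularity and monotonicity,
$$f(Z\cup V_i)+f(Z'\cup V_j)\ge f(Z\cup Z'\cup V_j)+f(V_i)\ge f(Z\cup Z'\cup V_j)+\kappa_iu.$$
Subtracting $(\kappa_i+\kappa_j)u$ gives $\rho_x(Z)+\rho_x(Z')\ge\rho_x(Z\cup Z')$.

*The guide.* List $Y$ in depth-first order from $r$ along a tree that shows it is attainable. The route from $r$ through this list has length at most $2L$, and so $\hat c$-length at most $3s$.

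In a round that is not lost, let $x$ be the guide's word and $(v,\ell,\kappa)$ its last letter, taken to be $(r,0,0)$ at the start. The guide removes the first vertex $y$ of the list as long as $\rho_x(\{y\})<u$. If the list is now empty, it appends $(v,\ell,\kappa)$. Otherwise it appends
$$(y,\ \ell+\hat c(v,y),\ \kappa+1)$$
for the first remaining vertex $y$, which stays on the list.

This extension is legal. The inequality $\rho_x(\{y\})\ge u$ gives the reward condition. Merges and lost rounds preserve the last letter, so the two counters reflect only the guide's own choices. Those choices follow the order of the list. The triangle inequality therefore keeps the length counter at most $3s$, and the other counter is at most the number of rounds.

Track $\rho_x(Y')$, where $x$ is the guide's current word and $Y'$ is the remaining list. This quantity starts at $f(Y)$. By subadditivity, removing a vertex from the list lowers it by at most $u$. By (2), deleting a last letter does not lower it, and appending a letter lowers it by at most $u$. So if the list ever becomes empty, then $f(Y)\le(s+W)u$.

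By Lemma 8 and Markov's inequality, with probability at least $1/2$ we have $W\le8hs$ and at most $s/2$ rounds are lost. In that event $(s+W)u\le9hsu<F\le f(Y)$, so the list never becomes empty. Every round that is not lost then raises $\kappa$ by one, and the guide's final word has $\kappa_s\ge s/2$. $\square$

## 7. Approximation Algorithm on General Graphs

We now solve multi-budget BCCMED. Let $T^*$ be an optimal tree. Suppose for the moment that we know a vertex $r$ of $T^*$ and a number $L\ge\mathrm{OPT}>0$. Put $s=\min\{n,k\}$.

We use an *oracle* that, given a reward $f$, returns a tree $T$ containing $r$ of cost at most $3L$. Fix $\gamma\ge1$, and call an answer *good* if $f(T)\ge f(Y)/\gamma$ for all attainable $Y$.

First we rewrite the budgets as covering constraints. A *ball* is a pair $\xi=(w,\tau)$, where $w$ is a client and $\tau$ is a value of $d(w,\cdot)$ other than the largest. Let $\tau^+$ be the next larger value, and put
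$$a_i(\xi)=\psi_{iw}(\tau^+)-\psi_{iw}(\tau)\ge0.$$
We extend $a_i$ additively to sets of balls. There are $M\le kn$ balls, and $M\ge1$ because $\mathrm{OPT}>0$.

For a vertex set or subgraph $X$, let $\operatorname{hit}(X)$ consist of the balls $(w,\tau)$ with $d(w,v)\le\tau$ for some vertex $v$ of $X$. By telescoping, a nonempty $X$ meets budget $i$ exactly when
$$a_i(\operatorname{hit}(X))\ge C_i:=\sum_{w\in U}\psi_{iw}\big(\max_vd(w,v)\big)-B_i.\tag{3}$$

The algorithm keeps a score $y_\xi$ for each ball, initially 0. It makes up to $4M$ of the following attempts and stops at the first success.

**An attempt.**

1. Let $P=\{\xi:y_\xi>0\}$. Let $P_0\subseteq P$ contain, for each client that has a ball in $P$, the one of smallest radius. Put $\eta_i=C_i-a_i(P)$. Let the subgraph $X$ consist of $r$ alone.
2. Put
$$S=\operatorname{hit}(X)\setminus P,\qquad K=P_0\setminus\operatorname{hit}(X),\qquad I=\{i:a_i(S)<\eta_i\},$$
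and $\omega=|K|+|I|$. If $\omega=0$, the attempt *succeeds* and returns a spanning tree of $X$.
3. Call the oracle with
$$f(Z)=|K\cap\operatorname{hit}(Z)|+\sum_{i\in I}\min\Big\{1,\ \frac{a_i(\operatorname{hit}(Z)\setminus(P\cup S))}{\eta_i}\Big\}.$$
If its tree $T$ has $f(T)\ge\omega/(4\gamma)$, add $T$ to $X$ and go to Step 2.
4. Otherwise the attempt *fails*. Discard $X$ and replace $y$ by $y+\Delta$, where
$$\Delta_\xi=\begin{cases}-1/\omega&\xi\in K,\\ \frac1\omega\sum_{i\in I}a_i(\xi)/\eta_i&\xi\in S,\\ 0&\text{otherwise.}\end{cases}$$

Note that $\eta_i>0$ for $i\in I$. The function $f$ is a reward, being a sum of a coverage function and truncated weighted coverage functions.

**Lemma 10.** *An attempt adds at most $1+8\gamma\ln(2k+2q)$ trees to $X$. A successful attempt meets all budgets.*

*Proof.* Let $\Psi=|K|+\sum_{i\in I}(2-a_i(S)/\eta_i)$. Then $\omega\le\Psi\le2\omega\le2(k+q)$. During an attempt, $K$ and $I$ only shrink.

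Suppose that $T$ is added. A ball leaving $K$ lowers $\Psi$ by 1. An index staying in $I$ lowers $\Psi$ by its contribution to $f(T)$, and an index leaving $I$ lowers $\Psi$ by more than 1. So $\Psi$ drops by at least $f(T)\ge\Psi/(8\gamma)$. A tree is added only while $\Psi\ge1$, which gives the first claim.

At success $X$ hits all of $P_0$, and hence all of $P$. Also $a_i(S)\ge\eta_i$ for every $i$. Thus $a_i(\operatorname{hit}(X))=a_i(P)+a_i(S)\ge C_i$, which is (3). $\square$

**Lemma 11.** *If all answers of the oracle are good, then some attempt succeeds.*

*Proof.* Let $H=\operatorname{hit}(T^*)$ and $z=\mathbf 1_H-\frac12\mathbf 1$, so that $\|z\|_2=\sqrt M/2$. We claim that every failure satisfies
$$\|\Delta\|_1\le1,\qquad y\cdot\Delta\le0,\qquad z\cdot\Delta>\tfrac14.\tag{4}$$
The first inequality holds because $a_i(S)<\eta_i$ for $i\in I$. The second holds because the scores are positive on $K$ and nonpositive on $S$.

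For the third, choose for each client a nearest vertex of $T^*$. These vertices form an attainable set $Y$ with $\operatorname{hit}(Y)=H$. The answer $T$ was good and was rejected, so $f(Y)\le\gamma f(T)<\omega/4$. By (3), $a_i(H\setminus P)\ge\eta_i$ for all $i$. Therefore
$$f(Y)\ge|K\cap H|+\sum_{i\in I}\Big(1-\frac{a_i(H\cap S)}{\eta_i}\Big)=|I|-\omega\,\mathbf 1_H\cdot\Delta.$$
We also have $\omega\,\mathbf 1\cdot\Delta\le|I|-|K|$. Together these give
$$\omega\,z\cdot\Delta\ge|I|-f(Y)-\tfrac12(|I|-|K|)=\tfrac\omega2-f(Y)>\tfrac\omega4,$$
and (4) follows.

After $t\ge1$ failures, (4) implies $\|y\|_2^2\le t$ and $z\cdot y>t/4$. The Cauchy–Schwarz inequality gives $t/4<\sqrt{tM}/2$, that is, $t<4M$. $\square$

**Theorem 12.** *For every integer $b\ge2$ there is a randomized algorithm for multi-budget BCCMED that runs in time $n^{O(b)}$ and always returns a tree meeting all $q$ budgets. With probability at least $1-2^{-n}$, its cost is*
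$$O\big(\lceil\log_b\min\{n,k\}\rceil\cdot\log(k+q)\big)\cdot\mathrm{OPT}.$$
*The hidden constants are absolute.*

*Proof.* First test a spanning tree of each component of the subgraph of zero-cost edges, including isolated vertices. This finds an optimum if $\mathrm{OPT}=0$.

Otherwise run the attempts for every root $r$ and every $L=2^ac(e)$, where $c(e)>0$ and $a\in\{0,\dots,\lceil\log n\rceil\}$. Return the cheapest among the trees found and a spanning tree of $G$. By Lemma 10 the output is feasible. The most expensive edge $e$ of $T^*$ satisfies $c(e)\le\mathrm{OPT}\le nc(e)$. So some trial has $r\in V(T^*)$ and $\mathrm{OPT}\le L\le2\,\mathrm{OPT}$.

Take $\gamma=40\lceil\log_bs\rceil$. By Lemma 10, the number of oracle calls in a trial is bounded by a polynomial $\nu$ in the input length. Answer each call with the best of $n+\lceil\log\nu\rceil$ independent runs of Theorem 9. With probability at least $1-2^{-n}$, all answers in the correct trial are good. That trial then succeeds by Lemma 11, at cost at most
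$$3L\big(1+8\gamma\ln(2k+2q)\big).$$
The scores are sums of at most $4M$ rationals of polynomial encoding length, so all work outside the oracle is polynomial. $\square$

Belgi and Nutov [1, Theorem 3(i)] give a deterministic polynomial time algorithm for the following task. Given a reward and a length bound, it finds a closed walk through $r$ within the bound. The reward of this walk is at least a $1/O(\log s)$ fraction of that of any set of at most $s$ vertices on such a walk. With length bound $2L$, this is an oracle whose answers are always good for $\gamma=O(\log s)$. The preceding proof then gives the following.

**Corollary 13.** *Multi-budget BCCMED has a deterministic polynomial time algorithm that meets all budgets and has cost ratio $O(\log\min\{n,k\}\log(k+q))$.* $\square$

Finally, we specialize Theorem 12 to the original problem.

**Corollary 14.** *For every integer $2\le b\le n$, BCCMED has a randomized algorithm with running time $n^{O(b)}$ that always meets the budget and has performance $(1,O(\log^2n/\log b))$ with probability at least $1-2^{-n}$. In particular, for every fixed $0<\delta\le1$ and all sufficiently large $n$, it achieves*

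1. *performance $(1,\delta\log^2n)$ in polynomial time;*
2. *performance $(1,O(\log^2n/\log\log n))$ in time $n^{O(\log^\delta n)}$.*

*Proof.* Apply Theorem 12 with $k=n$ and $q=1$. For $b\le n$ we have $\lceil\log_bn\rceil\le2\log n/\log b$, so the ratio is at most $C\log^2n/\log b$ for an absolute constant $C$. Take $b=2^{\lceil C/\delta\rceil}$ for the first claim and $b=\lceil\log^\delta n\rceil$ for the second. $\square$

The same proof allows any fixed polynomial number of budgets. With $k=g$, and with $b$ either a large constant or $\lceil\log^\delta g\rceil$, it gives the bounds for GST in Section 3.1.
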